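# A Short Proof of the Risk Bound for Signature-Based Survival Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the CoxSig estimator of Bleistein, Nguyen, Fermanian and Guilloux (2024), which learns the intensity of a counting process from the signature of a sampled time series. We give a short, self-contained proof of its risk bound. The estimator is compared with one deterministic parameter, obtained by shrinking the Taylor coefficients of the latent dynamics. The proof uses Taylor expansions, a volume estimate and one scalar martingale, and needs neither self-concordance nor a union bound. We recover the published constants, apart from three points on which we show that the printed statement must be amended.

## 1. Introduction

Patients relapse, engines fail and customers leave. In each case one would like to anticipate the event from measurements collected along the way. A standard approach is to model the intensity of the process that counts the events.

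**Learning intensities with signatures.** Bleistein et al. (2024), henceforth BNFG, let the log-intensity solve a controlled differential equation (CDE) driven by the covariate path. They estimate it by a linear function of the truncated signature of the sampled path, fitted by $\ell_1$-penalized likelihood. Their main result (Theorem 3.1, stated formally in their Appendix B.4) bounds the excess negative log-likelihood by an approximation bias, a discretization bias and two terms of order $n^{-1/2}$.

**From Lasso inequalities to signature bounds.** The proof of BNFG is the only one we know. It is close to Lemler's (2016) analysis of the Lasso for counting processes, and has three parts. The noise is controlled uniformly in the parameter, through one martingale per feature and union bounds. The Kullback–Leibler divergence is compared with a quadratic divergence by self-concordance (Bach, 2010), at the price of an exponential constant of the kind found in Barron & Sheu (1991). The quadratic divergence is then bounded by importing a truncation estimate (Fermanian et al., 2021) and a discretization estimate (Bleistein et al., 2023). More recent signature approximation rates (Horvath et al., 2026; Abi Jaber et al., 2026) concern diffusion and Brownian paths.

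**Contributions.** We simplify each of the three parts.

- *One martingale is enough.* The penalty is nonnegative, so the likelihood of the estimator is controlled by that of any fixed parameter. Comparison with a fixed parameter is a classical device (Barron & Cover, 1991). Here it makes uniform control unnecessary.
- *Shrinkage replaces self-concordance.* We scale down the Taylor coefficients until the resulting intensity obeys the same upper bound as the true one. A second-order expansion of the exponential then bounds the divergence, with no additional exponential constant.
- *Sampling is rounding.* The signatures of a path and of its sampled version are integrals of the same function over two sets, and we bound the volume on which these sets differ. This is close in spirit to the comparison of iterated sums with iterated integrals by Király & Oberhauser (2019).

The Taylor expansion of a CDE and Bernstein's inequality are standard. We include their short proofs, so that no lemma of BNFG or of the works above is assumed.

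**Summary.** Section 2 recalls the model and Section 3 states the bound. Section 4 explains the three amendments. The whole proof consists of Appendices A, B.1 and B.2. Appendix B.3 adds the corresponding bound in Kullback–Leibler divergence.

## 2. Modelling Intensities with Signatures

### 2.1. The Data

There are $n$ i.i.d. individuals, followed on $[0,\tau]$. Individual $i$ has static features $\mathbf W^i\in\mathbb R^s$, a counting process $N^i$, a predictable at-risk indicator $Y^i\in\{0,1\}$ and an adapted path $x^i:[0,\tau]\to\mathbb R^d$. The last coordinate of $x^i$ is time, and $d\ge2$.

The path is observed on a grid $D=\{0=t_1<\dots<t_K=\tau\}$ whose largest gap is $|D|$. Its fill-forward embedding $x^{i,D}$ keeps the time coordinate. On $[t_m,t_{m+1})$, it holds the other coordinates at their values at $t_m$.

**Assumption 1.** Each $x^i$ is $L$-Lipschitz for the Euclidean norm.

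**Assumption 2.** Each $\mathbf W^i$ satisfies $\|\mathbf W^i\|_2\le B_{\mathbf W}$.

### 2.2. The Controlled Latent State

The true intensity is
$$
\lambda^i_\star(t)=\exp\big(z^i_\star(t)+\beta_\star^\top\mathbf W^i\big),\qquad dz^i_\star(t)=\mathbf G_\star(z^i_\star(t))^\top dx^i(t),\qquad z^i_\star(0)=0 .
$$
This means that $M^i(t)=N^i(t)-\int_0^t\lambda^i_\star Y^i\,du$ is a local martingale for the history of individual $i$.

**Assumption 3.** The field $\mathbf G_\star=(G^1,\dots,G^d):\mathbb R\to\mathbb R^d$ is smooth and $L_{\mathbf G}$-Lipschitz. Moreover, $\|\beta_\star\|_2\le B_{\beta,2}$ and $\|\beta_\star\|_0\le B_{\beta,0}$.

Let $Z$ be the smallest constant such that $\sup_t|z^i_\star(t)|\le Z$ almost surely. We have $|\dot z^i_\star|\le L(\|\mathbf G_\star(0)\|_2+L_{\mathbf G}|z^i_\star|)$, so Grönwall's inequality gives $Z\le\|\mathbf G_\star(0)\|_2L\tau e^{L_{\mathbf G}L\tau}$. Hence
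$$
\lambda^i_\star(t)\le e^{Z+\beta_\star^\top\mathbf W^i}\le\lambda_\infty:=\exp\big(B_{\beta,2}B_{\mathbf W}+\|\mathbf G_\star(0)\|_2L\tau e^{L_{\mathbf G}L\tau}\big).\tag{1}
$$

### 2.3. The Signature Model

For a word $I=(i_1,\dots,i_k)\in\{1,\dots,d\}^k$ of length $|I|=k$, set
$$
\mathbf S^I(x_{[0,t]})=\int_{0<u_1<\dots<u_k<t}dx^{(i_1)}(u_1)\cdots dx^{(i_k)}(u_k).
$$
Let $\mathbf S_N=(\mathbf S^I)_{1\le|I|\le N}$. The candidate intensities are
$$
\lambda^{i,D}_\theta(t)=\exp\big(\alpha^\top\mathbf S_N(x^{i,D}_{[0,t]})+\beta^\top\mathbf W^i\big),
$$
where $\theta=(\alpha,\beta)$ ranges over $\Theta=\{\|\alpha\|_2\le B_\alpha,\ \|\beta\|_2\le B_{\beta,2}\}$. They are adapted and left-continuous, hence predictable.

The differential products of $\mathbf G_\star$ are defined recursively by $G^{jI}=G^j\cdot(G^I)'$, where $jI$ is the word $I$ preceded by the letter $j$. Put
$$
\alpha_{\star,N}=\big(G^I(0)\big)_{1\le|I|\le N},\qquad\Gamma_k=\max_{|I|=k}\ \sup_{|v|\le Z}|G^I(v)|,\qquad A_N=\sum_{k=1}^Nd^k\Gamma_k .
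$$
Then $\|\alpha_{\star,N}\|_1\le A_N$. Taking the supremum over a larger interval would only increase our bounds. We suppose throughout that $(\alpha_{\star,N},\beta_\star)\in\Theta$, as BNFG do implicitly when they use this parameter as a competitor.

## 3. Theoretical Guarantees

### 3.1. The Learning Problem

The negative log-likelihood is
$$
\ell^D_n(\theta)=\frac1n\sum_{i=1}^n\Big(\int_0^\tau\lambda^{i,D}_\theta Y^i\,dt-\int_0^\tau\log\lambda^{i,D}_\theta\,dN^i\Big),
$$
and $\ell^\star_n$ is the same expression with $\lambda^i_\star$. The estimator $\hat\theta$ is any minimizer over $\Theta$ of $\ell^D_n+\mathrm{pen}$, where $\mathrm{pen}(\theta)=\eta_1\|\alpha\|_1+\eta_2\|\beta\|_1$ and $\eta_1,\eta_2\ge0$.

Write $h^i_\theta=\log(\lambda^{i,D}_\theta/\lambda^i_\star)$ and
$$
\mathrm{KL}_n(\theta)=\frac1n\sum_{i=1}^n\int_0^\tau\big(e^{h^i_\theta}-1-h^i_\theta\big)\lambda^i_\star Y^i\,dt,\qquad\nu_n(f)=\frac1n\sum_{i=1}^n\int_0^\tau f^i\,dM^i .
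$$
Substituting $dN^i=\lambda^i_\star Y^idt+dM^i$ gives
$$
\ell^D_n(\theta)-\ell^\star_n=\mathrm{KL}_n(\theta)-\nu_n(h_\theta).\tag{2}
$$

### 3.2. The Risk Bound

Let $c_N=2eL\sum_{k=0}^{N-1}(L\tau)^k$ and $\mu=\max_{k\ge1}(L\tau)^k/k!$. The two biases are
$$
\mathcal B_{\rm app}=2\lambda_\infty\Big[\frac{(dL)^{N+1}}{(N+1)!}\Gamma_{N+1}\Big]^2\frac{\tau^{2N+3}}{2N+3},\qquad
\mathcal B_{\rm disc}=2\tau\lambda_\infty\,c_N^2\,|D|^2\sum_{k=1}^Nd^k\Gamma_k^2 .
$$
For $y>0$, let $y_1=y+\log(Nd^N)$ and $y_2=y+\log s$. The two variance terms are
$$
V_1=4\mu A_N\sqrt{\frac{2\lambda_\infty y_1}{n}},\qquad V_2=4B_{\beta,0}\|\beta_\star\|_\infty B_{\mathbf W}\sqrt{\frac{2\tau\lambda_\infty y_2}{n}} .
$$

**Theorem 3.1 (Informal risk bound).** *Let $N\ge1$ and $y>0$. For suitable $\eta_1,\eta_2$ of order $n^{-1/2}$ and for $n$ large enough, with probability at least $1-e^{-y}$,*
$$
\ell^D_n(\hat\theta)-\ell^\star_n\le\mathcal B_{\rm app}+\mathcal B_{\rm disc}+V_1+V_2 .\tag{3}
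$$

Theorem B.2 specifies the penalties and the sample size, and also gives a bound valid for every $n$. Three comments are in order.

1. Inequality (3) is the formal statement of BNFG with three amendments. Section 4 shows that the printed version fails on each point.
   - Their constant $c_3(N)$ is $c_N$ with the sum stopped at $N-2$.
   - Their approximation term is $\tau\mathcal B_{\rm app}$. Ours is at least as good when $\tau\ge1$.
   - Their proof takes $n$ large, but their statement omits this condition.
2. The failure probability drops from $4e^{-y}$ to $e^{-y}$, and their decay assumption on $\Gamma_k$ is not needed. Their argument multiplies both biases by a self-concordance constant that is absent from their statement. We show that it can indeed be left out.
3. The left-hand side of (3) is an in-sample quantity, which is why one martingale suffices. The argument of BNFG in fact bounds $\mathrm{KL}_n(\hat\theta)$, for which the penalty must dominate the noise. Proposition B.3 derives a bound on this quantity from the same lemmas.

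## 4. Examples

This section justifies the amendments and is not used in the proof. Take $d=2$, $N=s=1$, $B_\alpha=1$, $\mathbf W^i=\beta_\star=0$ and $Y^i\equiv1$. Give every individual the same deterministic path $(\xi(t),t)$.

The $N^i$ are then Poisson processes, and $\mathrm{KL}_n=\mathrm{KL}$ is deterministic and independent of $n$. Since $h_\theta$ is affine in $\theta$, the law of large numbers gives $\sup_\Theta|\nu_n(h_\theta)|\to0$. By (2), whatever the penalty,
$$
\liminf_{n\to\infty}\big(\ell^D_n(\hat\theta)-\ell^\star_n\big)\ge\min_\Theta\mathrm{KL}\qquad\text{almost surely.}
$$

**The discretization constant.** Let $\tau=1$, $D=\{0,1\}$, $\xi(t)=\sin\pi t$ and $\mathbf G_\star\equiv(1,0)$. The true log-intensity is $\sin\pi t$ and the candidates are $\alpha_2t$, so $\min_\Theta\mathrm{KL}>0$. Yet $\Gamma_2=0$ and $c_3(1)=0$, so the printed bound tends to $0$.

**The factor $\tau$.** Let $\tau\le1$, $\xi(t)=t/\tau$ and $\mathbf G_\star(v)=(1+v,0)$. Then $z_\star(t)=e^{t/\tau}-1$, and $L\tau$, $\Gamma_2$ and $\lambda_\infty$ are bounded uniformly in $\tau$. As $|D|\to0$, the candidate log-intensities converge uniformly to functions $\gamma t/\tau$ with $|\gamma|\le2$. In the limit, $\min_\Theta\mathrm{KL}\ge c\tau$ for an absolute constant $c>0$. The printed biases tend to $\tau\mathcal B_{\rm app}=O(\tau^2)$, which is smaller for small $\tau$.

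**The sample size.** Return to the first example with $n=1$. With probability at least $p_m=e^{-e}4^{-m}/m!$, there are exactly $m$ events and they all fall in $[1/4,1/2]$. On that interval $\sin\pi t-\alpha_2t\ge1/5$, so $\ell^D_n(\theta)-\ell^\star_n\ge m/5-e$ for every $\theta\in\Theta$. For $y=\log(5/p_m)$, the right-hand side of (3) is only $O(\sqrt{m\log m})$. Some condition relating $n$ to $y$ is therefore necessary.

## 5. Conclusion

The risk bound for CoxSig follows from the behaviour of the likelihood at a single shrunken Taylor approximation. The error of this approximation can be read directly from the definition of the signature.

**Limitations.** Like the original theorem, ours concerns the signature estimator with Lipschitz paths, and its penalties involve the unknown $\lambda_\infty$. The $O(1/n)$ remainder in Theorem B.2 relates to the in-sample likelihood and is not a fast rate of estimation.

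## References

Abi Jaber, E., Bastide, D., Pécheul, R., and Rey, C. Convergence rates for truncated and discretised signature expansions. arXiv:2611.16087, 2026.

Bach, F. Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, 4:384–414, 2010.

Barron, A. R. and Cover, T. M. Minimum complexity density estimation. *IEEE Transactions on Information Theory*, 37(4):1034–1054, 1991.

Barron, A. R. and Sheu, C.-H. Approximation of density functions by sequences of exponential families. *Annals of Statistics*, 19(3):1347–1369, 1991.

Bleistein, L., Fermanian, A., Jannot, A.-S., and Guilloux, A. Learning the dynamics of sparsely observed interacting systems. *ICML*, PMLR 202:2603–2640, 2023.

Bleistein, L., Nguyen, V.-T., Fermanian, A., and Guilloux, A. Dynamic survival analysis with controlled latent states. *ICML*, PMLR 235:4160–4204, 2024. arXiv:2401.17077.

Fermanian, A., Marion, P., Vert, J.-P., and Biau, G. Framing RNN as a kernel method: A neural ODE approach. *NeurIPS*, 34:3121–3134, 2021.

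Friz, P. K. and Victoir, N. B. *Multidimensional Stochastic Processes as Rough Paths*. Cambridge University Press, 2010.

Horvath, B., Su, W., Su, W., Wang, B., and Zhang, R. How fast do signatures learn? Statistical theory and applications for path regression. arXiv:2607.17865, 2026.

Király, F. J. and Oberhauser, H. Kernels for sequentially ordered data. *Journal of Machine Learning Research*, 20(31):1–45, 2019.

Lemler, S. Oracle inequalities for the Lasso in the high-dimensional Aalen multiplicative intensity model. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 52(2):981–1008, 2016.

van de Geer, S. Exponential inequalities for martingales, with application to maximum likelihood estimation for counting processes. *Annals of Statistics*, 23(5):1779–1801, 1995.

---

# Supplementary Material

We write
$$
\bar L=\sqrt d\,L,\qquad\Lambda=\tau\lambda_\infty,\qquad\mathcal B=\mathcal B_{\rm app}+\mathcal B_{\rm disc},\qquad\varepsilon_n(y)=\sqrt{\frac{2\Lambda y}{n}}+\frac{y}{3n}.
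$$

## A. Supplementary Mathematical Elements

### A.1. Linearization along a Sampled Path

**Lemma A.1.** *Almost surely, for all $i$ and all $t\in[0,\tau]$,*
$$
\big|z^i_\star(t)-\alpha_{\star,N}^\top\mathbf S_N(x^{i,D}_{[0,t]})\big|\le a\,(t/\tau)^2+b,
$$
*where*
$$
a=\Gamma_{N+1}\frac{(\bar L\tau)^{N+1}}{(N+1)!},\qquad b=e|D|\sum_{k=1}^N\Gamma_k\bar L^k\tau^{k-1}.
$$

*Proof.* We drop the index $i$ and take $t>0$. For $|I|=k$, let $\dot x^I(u)=\prod_{j=1}^k\dot x^{(i_j)}(u_j)$. By Assumption 1, almost everywhere,
$$
\sum_{|I|=k}|\dot x^I(u)|=\prod_{j=1}^k\|\dot x(u_j)\|_1\le\bar L^k.\tag{4}
$$

**Truncation.** This step is the classical Taylor expansion (see Friz & Victoir, 2010). We have $z_\star(t)=\sum_j\int_0^tG^j(z_\star)\,dx^{(j)}$, and the chain rule gives
$$
G^I(z_\star(u))=G^I(0)+\sum_j\int_0^uG^{jI}(z_\star)\,dx^{(j)} .
$$
Substituting the second identity $N$ times into the first yields
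$$
z_\star(t)-\alpha_{\star,N}^\top\mathbf S_N(x_{[0,t]})=\sum_{|I|=N+1}\int_{0<u_1<\dots<u_{N+1}<t}G^I(z_\star(u_1))\,\dot x^I(u)\,du .
$$
By (4), the right-hand side has absolute value at most $a(t/\tau)^{N+1}\le a(t/\tau)^2$.

**Discretization.** Call the intervals $(t_m,t_{m+1}]$ *cells*. For $j<d$, let $r_j(u)$ be the right endpoint of the cell of $u$, and let $r_d(u)=u$. Filling forward moves the increment over each cell to its right endpoint. In other words, the $j$-th coordinate of $dx^D$ is the image of $\dot x^{(j)}(u)\,du$ under $r_j$.

Since $r_j(u)\ge u$, both $\mathbf S^I(x_{[0,t]})$ and $\mathbf S^I(x^D_{[0,t]})$ are thus integrals of $\dot x^I$ over subsets of $(0,t)^k$. These subsets are defined respectively by
$$
u_1<\dots<u_k<t\qquad\text{and}\qquad r_{i_1}(u_1)<\dots<r_{i_k}(u_k)<t .
$$

Put $u_{k+1}=t$, and suppose that exactly one of these two conditions holds. Rounding preserves cells, so the cells of $u_1,\dots,u_{k+1}$ are nondecreasing. They are not strictly increasing, for then both conditions would hold. Taking the first tie, we find $j\le k$ such that $u$ belongs to
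$$
E_j=\big\{u\in(0,t)^k:\ u_1<\dots<u_{j-1},\ \ u_j\text{ lies in the cell of }u_{j+1}\big\}.
$$
Integrating first in $u_j$ shows that $E_j$ has volume at most $|D|\,t^{k-1}/(j-1)!$. The union of the $E_j$ therefore has volume at most $e|D|\,t^{k-1}$, and it does not depend on $I$. By (4),
$$
\sum_{|I|=k}\big|\mathbf S^I(x_{[0,t]})-\mathbf S^I(x^D_{[0,t]})\big|\le e|D|\,t^{k-1}\bar L^k .
$$
Multiplying by $\Gamma_k$ and summing over $k\le N$ gives at most $b$. ∎

### A.2. A Deviation Inequality

The following is Bernstein's inequality for counting processes (see van de Geer, 1995), with its usual proof.

**Lemma A.2.** *Let each $f^i$ be predictable for the history of individual $i$, with $|f^i|\le H$ for a constant $H$. Then $\nu_n(f)\le H\varepsilon_n(y)$ with probability at least $1-e^{-y}$.*

*Proof.* By scaling we may take $H=1$. For $0<\gamma<3$, the process
$$
\mathcal E^i_t=\exp\Big(\gamma\int_0^tf^i\,dN^i-\int_0^t(e^{\gamma f^i}-1)\lambda^i_\star Y^i\,du\Big)
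$$
satisfies $d\mathcal E^i_t=\mathcal E^i_{t-}(e^{\gamma f^i(t)}-1)\,dM^i(t)$. It is a nonnegative local martingale, so $\mathbb E\,\mathcal E^i_\tau\le1$. By independence and Markov's inequality, $\sum_i\log\mathcal E^i_\tau\le y$ with probability at least $1-e^{-y}$.

We have $e^{\gamma f^i}-1-\gamma f^i\le\sum_{k\ge2}\gamma^k/k!\le\gamma^2/(2-2\gamma/3)$. Together with (1), this shows that on the same event
$$
\nu_n(f)\le\frac{\Lambda}{2(1/\gamma-1/3)}+\frac{y}{n\gamma}.
$$
Choose $1/\gamma=1/3+\sqrt{n\Lambda/(2y)}$. ∎

## B. Proofs

### B.1. The Shrunken Parameter

**Lemma B.1.** *There is a deterministic $\kappa\in[0,1]$ such that $\theta_0=(\kappa\alpha_{\star,N},\beta_\star)\in\Theta$ satisfies, almost surely,*
$$
|h^i_{\theta_0}|\le H:=\min\{Z,\,2(a+b)\}\qquad\text{and}\qquad\mathrm{KL}_n(\theta_0)\le\Lambda\,(a+\sqrt2\,b)^2 .
$$

*Proof.* Let $\rho=a+b$. Take $\kappa=1-\rho/Z$ if $\rho<Z$, and $\kappa=0$ otherwise. In both cases
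$$
\kappa(Z+\rho)\le Z,\qquad(1-\kappa)Z\le\rho,\qquad\kappa\rho\le\kappa Z .
$$
Write $z=z^i_\star(t)$ and $w=\kappa\,\alpha_{\star,N}^\top\mathbf S_N(x^{i,D}_{[0,t]})$, so that $h^i_{\theta_0}(t)=w-z$. Lemma A.1 gives $|w|\le\kappa(Z+\rho)\le Z$, and
$$
|w-z|\le(1-\kappa)Z+\kappa\big(a(t/\tau)^2+b\big)\le\min\big\{Z,\ a\big(1+(t/\tau)^2\big)+2b\big\}.
$$
This proves the first claim.

Both $w$ and $z$ are at most $Z$. By Taylor's formula and (1), the integrand of $\mathrm{KL}_n(\theta_0)$ is therefore at most
$$
e^{\beta_\star^\top\mathbf W^i}\big(e^w-e^z-e^z(w-z)\big)\le\tfrac12\lambda_\infty(w-z)^2 .
$$
Since $\int_0^1(1+v^2)^2dv=28/15\le2$, the triangle inequality in $L^2$ gives $\mathrm{KL}_n(\theta_0)\le\frac12\Lambda(\sqrt2\,a+2b)^2$. This is the second claim. ∎

### B.2. Formal Statement and Proof of Theorem 3.1

**Theorem B.2.** *In the setting of Section 2, let $N\ge1$ and $y>0$. The following statements hold on an event of probability at least $1-e^{-y}$.*

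*(i) Without any condition on $n$, $\eta_1$ or $\eta_2$,*
$$
\ell^D_n(\hat\theta)-\ell^\star_n\le\mathcal B+\eta_1A_N+\eta_2\|\beta_\star\|_1+R_n,\qquad R_n=\min\Big\{Z\sqrt{\frac{2\Lambda y}{n}},\ \frac{14y}{n}\Big\}+\frac{Zy}{3n}.
$$

*(ii) Inequality (3) holds as soon as*
$$
\eta_1\le2\mu\sqrt{\frac{2\lambda_\infty y_1}{n}},\qquad\eta_2\le4B_{\mathbf W}\sqrt{\frac{2\Lambda y_2}{n}},\qquad n\ge\frac{n_0\,y}{\lambda_\infty}.
$$
*Here $n_0=1/18$ if $\tau\le1$ or $Z=0$, and $n_0=\max\{1/18,\,98/Z^2\}$ otherwise.*

*Proof.* The penalty is nonnegative, so $\ell^D_n(\hat\theta)\le\ell^D_n(\theta_0)+\mathrm{pen}(\theta_0)$. Apply (2) at $\theta_0$, then Lemma B.1, then Lemma A.2 with $f=-h_{\theta_0}$. With probability at least $1-e^{-y}$,
$$
\ell^D_n(\hat\theta)-\ell^\star_n\le\Lambda(a+\sqrt2\,b)^2+\eta_1A_N+\eta_2\|\beta_\star\|_1+H\varepsilon_n(y).\tag{5}
$$
This is the risk bound. It remains to express it in the constants of Section 3.2.

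**Bias terms.** Since $d\ge2$ and $N\ge1$,
$$
\mathcal B_{\rm app}=\frac{2d^{N+1}}{2N+3}\,\Lambda a^2\ge\frac85\,\Lambda a^2 .
$$
Bounding each factor $d^{k/2}\Gamma_k$ in $b$ by $(\sum_{j\le N}d^j\Gamma_j^2)^{1/2}$ gives $\mathcal B_{\rm disc}\ge8\Lambda b^2$. By the Cauchy–Schwarz inequality,
$$
\Lambda(a+\sqrt2\,b)^2\le\Big(\frac58+\frac28\Big)\Big(\frac85\Lambda a^2+8\Lambda b^2\Big)\le\frac78\,\mathcal B.\tag{6}
$$
In particular $\Lambda H^2\le\frac72\mathcal B$, so
$$
H\sqrt{2\Lambda y/n}\le\sqrt{7\mathcal By/n}\le\mathcal B/8+14y/n .
$$
Combining this with $H\le Z$, (5) and (6) proves (i).

**Variance terms.** Under the conditions of (ii), $\eta_1A_N\le V_1/2$ and $\eta_2\|\beta_\star\|_1\le V_2$. The condition on $n$ makes each of the two summands of $R_n$ at most $Z\sqrt{2\lambda_\infty y/n}$. For the minimum, use its first entry if $\tau\le1$ or $Z=0$, and its second entry otherwise. Finally, $|\dot z^i_\star|\le\Gamma_1\bar L$ gives $Z\le\Gamma_1\bar L\tau\le\mu A_N$. Hence $R_n\le V_1/2$, and (3) follows from (i). ∎

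*Remark.* The penalties chosen by BNFG are $\eta_1=\mu\big(\sqrt{2\tau^2\lambda_\infty y_1/n}+y_1/(3n)\big)$ and $\eta_2=B_{\mathbf W}\varepsilon_n(y_2)$. If $\tau\le1$, they meet the conditions of (ii) for large $n$. If $\tau\ge1$, then $R_n\le\eta_1A_N$, so (i) gives the bound $\mathcal B+2\eta_1A_N+\eta_2\|\beta_\star\|_1$ for every $n$. For large $n$ this is at most $\mathcal B+\tau V_1+V_2$, and these are the variance terms with which their proof ends.

### B.3. The Bound in Kullback–Leibler Divergence

This complement is not needed for Theorem 3.1. It combines Lemma B.1 with the usual slow-rate argument for the Lasso (Lemler, 2016).

**Proposition B.3.** *Let $B_{\mathbf S}$ be an almost sure bound on $\|\mathbf S_N(x^{i,D}_{[0,t]})\|_\infty$ for all $t$. Suppose that $\eta_1\ge B_{\mathbf S}\,\varepsilon_n(y_1)$ and $\eta_2\ge B_{\mathbf W}\,\varepsilon_n(y_2)$. Then, for every $n$, with probability at least $1-4e^{-y}$,*
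$$
\mathrm{KL}_n(\hat\theta)\le\mathcal B+2\eta_1A_N+2\eta_2\|\beta_\star\|_1 .
$$

*Proof.* Apply Lemma A.2, with both signs, to the $s$ static features and to the at most $Nd^N$ signature coordinates. With probability at least $1-4e^{-y}$, we obtain $|\nu_n(\log\lambda^D_\theta)|\le\mathrm{pen}(\theta)$ for all $\theta$. On this event, (2) and the optimality of $\hat\theta$ give
$$
\begin{aligned}
\mathrm{KL}_n(\hat\theta)&\le\mathrm{KL}_n(\theta_0)+\big[\mathrm{pen}(\theta_0)-\nu_n(\log\lambda^D_{\theta_0})\big]+\big[\nu_n(\log\lambda^D_{\hat\theta})-\mathrm{pen}(\hat\theta)\big]\\
&\le\mathrm{KL}_n(\theta_0)+2\,\mathrm{pen}(\theta_0).
\end{aligned}
$$
Lemma B.1 and (6) finish the proof. ∎

BNFG take $B_{\mathbf S}=\mu$, on the ground that filling forward does not lengthen a path. With a time coordinate it can, but the variation measure of $x^{i,D}$ has mass at most $\tau(1+\sqrt{L^2-1})\le\sqrt2L\tau$. The $k!$ permuted copies of the open simplex are disjoint and have equal mass under the $k$-th power of this measure. Hence $B_{\mathbf S}=\max_{1\le k\le N}(\sqrt2L\tau)^k/k!$ is always a valid choice.
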